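\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Rad}{\mathcal R}
\newcommand{\Sph}{\mathbb S}

\title[On the convergence of Lloyd's algorithm for smooth densities]{On the convergence of Lloyd's algorithm\\ for smooth densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study whether the centers computed by Lloyd's algorithm for $k$-means clustering converge when the data are given by a probability density. On every convex polytope of dimension $n\ge2$ and for every $k\ge2$, we construct a smooth, strictly positive density for which the iterates fail to converge from an open set of initial values. We also determine the regularity that excludes this behavior. In the same setting, the algorithm converges for all positive densities in a strongly log-convex Denjoy--Carleman class and all initial values if and only if the class is quasianalytic. In dimensions $n\ge3$, convergence can fail even for a constant density: there is a smooth convex body, arbitrarily close to a ball, on which the algorithm with two centers fails to converge from almost every initial value.
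\end{abstract}
\maketitle

\section{Introduction}

A common way to group vectors into $k$ clusters is to look for $k$ centers that make the mean-squared distance to the nearest center small. The standard tool for this purpose is Lloyd's algorithm \cite{Lloyd}. It assigns each vector to the nearest center, replaces each center by the mean of the vectors assigned to it, and repeats these two steps. For a finite set of vectors the algorithm stops \cite{SI}, although it may need exponentially many iterations \cite{Vattani}.

The same iteration is used when the data are described by a probability measure. This is the case in vector quantization \cite{GL}, in the computation of centroidal Voronoi tessellations \cite{DFG}, and in Steinhaus's problem of dividing a material body \cite{Steinhaus}. The error still decreases in each step, but the algorithm usually does not stop, and one has to ask whether the centers converge. On an interval they do, as shown by Kieffer \cite{Kieffer} under a log-concavity assumption and by Du, Emelianenko and Ju \cite{DEJ} for smooth positive densities. In higher dimensions, the iterates approach the set of fixed points under mild assumptions \cite{SG,EJR,PY}, which gives convergence if the fixed points are isolated. Portales, Cazelles and Pauwels \cite{PCP} dispensed with this condition by assuming that the density is analytic. To our knowledge, the question has remained open for smooth densities in every dimension $n\ge2$.

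In this paper, we settle this question. Our starting point is the work of Bodmann and George \cite{BG} on 2-means clustering for two touching spheres. They express the mean-squared error as a function of the separating hyperplane, and observe that a concentration of mass near the natural cut can drive the optimal hyperplane away from it. We turn this observation into a method of construction. By placing a carefully chosen amount of mass near a hyperplane, we make the error indifferent to small shifts and tilts of the hyperplane. A second, much smaller change of the density then decides where the hyperplane goes.

The role of the dimension is easy to see for $k=2$. If $n=1$, then a partition is given by a cutoff, and the next cutoff is an increasing function of the present one. The cutoffs therefore form a monotone sequence. If $n\ge2$, then the hyperplane can also tilt. In our example, its offset decreases to zero through a sequence of obstacles, which can be passed only by tilting alternately to one side and to the other.

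Descent methods for general smooth functions are well known to have non-convergent trajectories \cite{PdM,AMA}. The difficulty here is that the function cannot be chosen freely. The mean-squared error is an integral transform of the density, it depends on $nk$ variables while the density depends on $n$, and the density has to be positive.

Our results show that on a convex polytope, smoothness and positivity of the density do not imply convergence for any $n\ge2$ and $k\ge2$. Among the strongly log-convex Denjoy--Carleman classes, which lie between the analytic and the smooth functions, convergence is guaranteed precisely in the quasianalytic ones. For $n\ge3$ and $k=2$, we also find a homogeneous convex body on which the algorithm fails to converge from almost every initial value.

The main results are stated in Section~\ref{sec:main}, together with an elementary proof for dimension one. The other proofs are in Section~\ref{sec:proofs}. They treat convergence first, then the construction on polytopes, and finally the homogeneous body.

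\section{Convergence of the centers in Lloyd's algorithm}\label{sec:main}

We write $\rho$ both for a measure and for its density.

\begin{definition}
Let $\rho$ be a compactly supported Borel probability measure on $\R^n$ that vanishes on hyperplanes, and let $c=(c_1,\dots,c_k)$ consist of distinct points. The {\it Voronoi region} $S_i$ is the set of points for which $c_i$ is a nearest center, and $p_i=\rho(S_i)$ is its mass. The {\it mean-squared error} and, if all masses are positive, the {\it Lloyd map} are
$$
\E(c)=\int\min_i\|x-c_i\|^2\,d\rho(x),\qquad T(c)_i=\frac1{p_i}\int_{S_i}x\,d\rho(x).
$$
{\it Lloyd's algorithm} generates the sequence $c^{\ell+1}=T(c^\ell)$ from an {\it initial value} $c^0$, which consists of $k$ distinct points in the convex hull of the support of $\rho$.
\end{definition}

The sequence is well defined if $\rho$ has a positive density on a convex body, and also if $k=2$ and $\rho$ has a positive density on a sphere. The error is continuously differentiable where the centers are distinct, and it satisfies the standard relations \cite{DFG,GL}
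\begin{equation}\label{eq:descent}
\nabla_{c_i}\E(c)=2p_i\bigl(c_i-T(c)_i\bigr),\qquad
\E(c)-\E(T(c))\ge\sum_{i=1}^kp_i\|T(c)_i-c_i\|^2 .
\end{equation}

We measure the regularity of a density by the growth of its derivatives.

\begin{definition}\label{def:class}
Let $1=\mu_1\le\mu_2/2\le\mu_3/3\le\cdots$, and put $M_0=1$ and $M_j=\mu_1\mu_2\cdots\mu_j$. For a compact convex set $\Omega\subset\R^n$, the (strongly log-convex) {\it Denjoy--Carleman class} $C^M(\Omega)$ consists of the functions that extend smoothly to a neighborhood of $\Omega$ and satisfy there, for some constant $A$ and all multi-indices $\alpha$,
$$
|\partial^\alpha f|\le A^{|\alpha|+1}M_{|\alpha|}.
$$
The class is called {\it quasianalytic} if $\sum_j1/\mu_j=\infty$.
\end{definition}

The choice $\mu_j=j$ gives the analytic functions. By the Denjoy--Carleman theorem, a class is quasianalytic exactly when its members are determined by their Taylor series at one point. By a polytope we mean a compact convex polytope with non-empty interior. Our first two theorems are the main results.

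\begin{theorem}\label{thm:diverge}
Let $n\ge2$ and $k\ge2$, let $\Omega\subset\R^n$ be a polytope, and assume $\sum_j1/\mu_j<\infty$. Then there are a strictly positive probability density $\rho\in C^M(\Omega)$ and a non-empty open set of initial values from which Lloyd's algorithm does not converge. From each of these initial values, the iterates accumulate at every point of an arc of local minimizers of $\E$, and each point in a fixed non-empty open subset of $\Omega$ changes its cluster infinitely often.
\end{theorem}

\begin{theorem}\label{thm:converge}
Let $\Omega\subset\R^n$ be a polytope and assume $\sum_j1/\mu_j=\infty$. If $\rho\in C^M(\Omega)$ is a strictly positive probability density, then for every $k$ and every initial value, $\sum_\ell\|c^{\ell+1}-c^\ell\|<\infty$ and the iterates converge to a fixed point of $T$.
\end{theorem}

\begin{corollary}
For $n,k\ge2$ and a polytope $\Omega\subset\R^n$, Lloyd's algorithm converges for all strictly positive probability densities in $C^M(\Omega)$ and all initial values if and only if the class is quasianalytic.
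\end{corollary}

For example, if $\mu_j=j(\log(e+j-1))^\gamma$ with $\gamma\ge0$, then convergence is guaranteed exactly when $\gamma\le1$. It fails in each Gevrey class, given by $\mu_j=j^\gamma$ with $\gamma>1$.

The assumption $n\ge2$ cannot be dropped. The following fact is known for smooth densities \cite{DEJ}. We include a short proof that needs no derivatives. It counts sign changes, as Smillie \cite{Smillie} did for tridiagonal differential equations.

\begin{theorem}\label{thm:line}
For a strictly positive, continuous probability density on a compact interval, Lloyd's algorithm converges for every $k$ and every initial value.
\end{theorem}

\begin{proof}
We order the centers increasingly, so the regions are intervals $[b_{i-1},b_i]$ with fixed $b_0,b_k$ and $b_i=(c_i+c_{i+1})/2$ otherwise. The mean of an interval is strictly increasing in both endpoints. If the $i$-th mean moves in some direction, then $b_{i-1}$ or $b_i$ has moved in that direction. If $b_i$ has moved in that direction, then so has $c_i$ or $c_{i+1}$. Hence every alternating pattern of signs that occurs along a subsequence of the entries of $c^{\ell+2}-c^{\ell+1}$ also occurs in $c^{\ell+1}-c^\ell$.

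We may assume that none of these vectors is zero. The length of the longest pattern is non-increasing in $\ell$, so the longest pattern is eventually independent of $\ell$. It begins with the sign of the first non-zero entry. Thus $c_1^\ell$ is eventually monotone and converges.

By Lemma~\ref{lem:nondeg} below, each accumulation point of the iterates is a fixed point. A fixed point is determined by $c_1$, because $b_{i-1}$ and $c_i$ determine $b_i$, and $c_{i+1}=2b_i-c_i$. So there is only one accumulation point.
\end{proof}

If the domain is not required to be a polytope, then even a constant density does not ensure convergence, and neither does a random initial value.

\begin{theorem}\label{thm:body}
Let $n\ge3$ and $k=2$. There is a probability measure $\rho$ of each of the following two types for which Lloyd's algorithm does not converge from Lebesgue-almost every initial value:
\begin{enumerate}
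\item the uniform measure on a smooth, strictly convex, centrally symmetric body, arbitrarily $C^\infty$-close to the unit ball;
\item a measure on the unit sphere with a smooth positive density, arbitrarily $C^\infty$-close to a constant.
\end{enumerate}
For almost every initial value, the iterates accumulate at every point of a circle of global minimizers of $\E$.
\end{theorem}

These measures are exceptional, since their fixed points are not isolated. We leave open whether convergence can fail for the uniform measure on a convex body in the plane.

\section{Proofs of main results on convergence}\label{sec:proofs}

The first part of this section proves Theorem~\ref{thm:converge}. The second part constructs a density whose error has a surface of local minimizers, and the third part perturbs it to obtain Theorem~\ref{thm:diverge}. The last part proves Theorem~\ref{thm:body}. The letter $C$ denotes positive constants that may change from line to line.

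\subsection{Convergence for quasianalytic densities}

We first exclude that centers collide. This is known \cite{EJR}, and the proof is short under our assumptions.

\begin{lemma}\label{lem:nondeg}
Let $\rho$ be a strictly positive, continuous probability density on a convex body $\Omega$. For $\ell\ge k$, the distances between the centers in $c^\ell$ and the masses of their regions are bounded below by a positive constant. Moreover, $c^{\ell+1}-c^\ell\to0$, and every accumulation point of the iterates is a fixed point of $T$.
\end{lemma}

\begin{proof}
There is $\alpha\in(0,1)$ with the following two properties. A ball of radius $D/2\le1/2$ with center in $\Omega$ has mass at least $\alpha D^n$. The mean of a convex set $S\subset\Omega$ has distance at least $\alpha\rho(S)$ from the boundary of $S$, because a slab of thickness $2\alpha\rho(S)$ along a supporting hyperplane contains at most half of the mass of $S$.

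Call a center $D$-isolated if its distance from all other centers is at least $D$. Suppose that $r$ given centers are $D$-isolated, where $0\le r<k$ and $D\le1$. Each of their regions has mass at least $\alpha D^n$. The ball of radius $D/2$ about any other center is covered by the other $k-r$ regions, so one of those has mass at least $\alpha D^n/k$. After one step, $r+1$ centers are therefore $(\alpha^2D^n/k)$-isolated. Starting with $r=0$ and $D=1$ at time $\ell-k$ gives the lower bounds. The other claims follow from \eqref{eq:descent} and the continuity of $T$.
\end{proof}

As in \cite{AMA,PCP}, convergence will follow from a gradient inequality. We use two results on o-minimal structures. The functions definable in such a structure include the semialgebraic ones, and they are closed under composition and under finite case distinctions.

First, Rolin, Speissegger and Wilkie \cite{RSW} proved that for a quasianalytic class as in Definition~\ref{def:class}, all functions of class $C^M$ on compact boxes, in any number of variables, are definable in one o-minimal structure.

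Second, let $f$ be a positive, definable $C^1$-function on a bounded open set. By a theorem of Kurdyka \cite{Kurdyka}, there are $r>0$ and a positive, increasing, definable $C^1$-function $\Psi$ on $(0,r)$ such that
\begin{equation}\label{eq:KL}
\Psi'(f)\,\|\nabla f\|\ge1\quad\text{wherever } f<r .
\end{equation}
We may take $\Psi$ to be concave. Indeed, $\Psi'$ is monotone near zero by definability, and if it is increasing there, then a linear function can replace $\Psi$.

\begin{proof}[Proof of Theorem~\ref{thm:converge}]
Let $U$ be the set of $k$-tuples of distinct points in an open ball containing $\Omega$. We show that $\E$ is definable on $U$. Each vertex of a polytope $S_i\cap\Omega$ is the unique solution of $n$ linear equations from a finite list, whose coefficients are polynomials in $c$. There are finitely many candidates for a triangulation with these vertices, and the condition that a candidate is a triangulation is semialgebraic in $c$. Thus $U$ splits into finitely many semialgebraic sets, on each of which the sets $S_i\cap\Omega$ are triangulated by simplices whose vertices are semialgebraic functions of $c$.

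In barycentric coordinates $\lambda$, a simplex in $S_i\cap\Omega$ with vertices $v_0,\dots,v_n$ contributes to $\E(c)$ the amount
$$
|\det(v_1-v_0,\dots,v_n-v_0)|\sum_{q,r=0}^n(v_q-c_i)\cdot(v_r-c_i)\int\lambda_q\lambda_r\,\rho(\lambda_0v_0+\dots+\lambda_nv_n)\,d\lambda .
$$
Differentiating under the integral sign shows that the last integral belongs to $C^M(\Omega^{n+1})$ as a function of the vertices. It is definable, because finitely many small boxes cover $\Omega^{n+1}$. Hence $\E$ is definable.

Let $f=\E-\lim_\ell\E(c^\ell)$ and $f_\ell=f(c^\ell)$. If some $f_\ell$ vanishes, then the sequence is eventually constant by \eqref{eq:descent}. Otherwise, we apply \eqref{eq:KL} on $\{f>0\}$. Let $p$ be the lower bound for the masses in Lemma~\ref{lem:nondeg}. For large $\ell$, concavity and \eqref{eq:descent} give
$$
\Psi(f_\ell)-\Psi(f_{\ell+1})\ge\frac{f_\ell-f_{\ell+1}}{\|\nabla\E(c^\ell)\|}\ge\frac p2\,\|c^{\ell+1}-c^\ell\| .
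$$
Summing over $\ell$ shows that the sequence has finite length. Its limit is a fixed point by Lemma~\ref{lem:nondeg}.
\end{proof}

\subsection{A density with a surface of local minimizers}

In this subsection and the next, $n,k\ge2$ and $\sum_j1/\mu_j<\infty$. We do not normalize densities, since a constant factor has no effect on $T$.

Call a smooth function {\it admissible} if, for the function itself and each of its partial derivatives $g$, each $h>0$ and each compact subset of its domain, there is a bound $|\partial^\alpha g|\le Ch^{|\alpha|}M_{|\alpha|}$ with $C$ independent of $\alpha$. Admissibility is preserved by sums, derivatives, affine substitutions and antiderivatives in one variable. It is preserved by products because $M_iM_j\le M_{i+j}$. Analytic functions are admissible, since the monotonicity and summability of $1/\mu_j$ imply $\mu_j/j\to\infty$.

\begin{lemma}
There is an even, admissible probability density $\kappa$ on $\R$ that is supported in $[-\frac1{20n},\frac1{20n}]$.
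\end{lemma}

\begin{proof}
Choose $\delta_q>0$ with $\sum_j\min(1/\mu_j,\delta_q)\le2^{-q}$, and put $b_j=\sum_{q\ge1}\min(1/\mu_j,\delta_q)$. This sequence is non-increasing and summable, and $b_j\mu_j\to\infty$. Let $r_0=b_1$ and $r_j=b_{\lceil j/2\rceil}$. Then $r_{j+l}\,\mu_j\to\infty$ for each fixed $l$. The infinite convolution of the uniform distributions on $[0,r_j]$ has a smooth, compactly supported density whose $j$-th derivative is bounded by $2^j/(r_0\cdots r_j)$, see \cite[Theorem 1.3.5]{Hormander}. This density is therefore admissible, and it remains to center and rescale it.
\end{proof}

We write $\kappa_r$ for the $r$-fold product density on $\R^r$. Convolving the indicator function of $[-3/4,3/4]$ with $\kappa$ gives an admissible cutoff $\chi\ge0$, which equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

Points of $\R^n$ are denoted by $x=(y,z)$ with $y\in\R$ and $z\in\R^{n-1}$. We consider centers near the configuration $a$ given by $a_i=(2i-3,0)$, whose regions are separated by the hyperplanes $y=0,2,\dots,2k-4$. For $c$ near $a$, the identity
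$$
\|x-c_1\|^2-\|x-c_2\|^2=2d\,(y-t-m\cdot z)
$$
defines analytic functions $d$, $t$ and $m=(m_1,\dots,m_{n-1})$ of $c$. At $a$, their values are $2$, $0$ and $0$. We call $t$ the offset and $m$ the tilt of the hyperplane between $S_1$ and $S_2$. In these coordinates, the Radon transform of a function $B$ is
$$
\Rad B(t,m)=\int B(t+m\cdot z,z)\,dz .
$$

\begin{lemma}\label{lem:radon}
Let $B$ be smooth, with compact support in $\Omega\cap\{|y|\le1\}$. In a neighborhood of $a$ that does not depend on $B$, adding $\partial_y^2B$ to the density changes $\E$ by a constant plus $-2d\,\Rad B(t,m)$. It changes $p_1$ by $\partial_t\Rad B$ and $p_2$ by $-\partial_t\Rad B$, and leaves the other masses unchanged.
\end{lemma}

\begin{proof}
On the support of $B$, the nearest center is $c_1$ or $c_2$, so
$$
\min_i\|x-c_i\|^2=\|x-c_1\|^2-2d\,(y-t-m\cdot z)_+ .
$$
The claims follow from integration by parts in $y$.
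\end{proof}

Next, we use this freedom to cancel the dependence of the error on $t$ and $m_1$.

\begin{lemma}\label{lem:base}
After a translation and dilation, $\Omega$ contains $a_1,\dots,a_k$ and $\{|y|\le1,\|z\|\le1\}$ in its interior, and there are $\eta>0$ and an admissible density $\rho_1\ge\eta/2$ on $\Omega$ with the following properties near $a$. The masses are smooth functions of $c$, and the error is a constant plus an analytic function $Q\ge0$. The zero set of $Q$ is a smooth surface $\Sigma$ through $a$, on which $(t,m_1)$ are coordinates and $m_2=\dots=m_{n-1}=0$. The Hessian of $Q$ is positive definite transversally to $\Sigma$.
\end{lemma}

\begin{proof}
Every positive definite quadratic form $q$ on $\R^n$ can be written as
\begin{equation}\label{eq:beta}
q(t,m)=\int(t+m\cdot z)^2\beta(z)\,dz
\end{equation}
with an admissible, compactly supported $\beta\ge0$. Indeed, $q=A((t+m\cdot b)^2+\|Lm\|^2)$ with $A>0$ and an invertible matrix $L$, and we take $A$ times an affine image of $\kappa_{n-1}$ with mean $b$ and covariance $L^TL$. There is $R\ge1$ such that $\beta$ is supported in $\{\|z\|\le R\}$ whenever $q$ is close to
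$$
q_0=\tfrac12(t^2+m_1^2)+\tfrac14(m_2^2+\dots+m_{n-1}^2).
$$
We place $\Omega$ so that its interior contains $\{|y|\le2k,\|z\|\le R\}$ and none of its vertices lies on the hyperplanes $y=0,2,\dots,2k-4$. Then the error $\E_\Omega$ and the masses for Lebesgue measure on $\Omega$ are rational functions of $c$ near $a$.

For small $\eta>0$, let
$$
\rho_0(x)=\eta+\sum_{i=1}^k\kappa_n(x-\tilde a_i),\qquad\tilde a_i=a_i+\tfrac\eta2\nabla_{c_i}\E_\Omega(a).
$$
Near $a$, its error is $\E_0(c)=\sum_i\|c_i-\tilde a_i\|^2+\eta\,\E_\Omega(c)+\text{const}$, which has a non-degenerate minimum at $a$. So does the analytic function $F=(\E_0-\E_0(a))/(2d)$. The differential of $c\mapsto(t,m)$ at $a$ sends a displacement with components $(y_i,z_i)$ to $\frac12(y_1+y_2,z_1-z_2)$, so it is onto. By the implicit function theorem, for each small $(t,m)$ the function $F$ has a unique minimizer near $a$ among the configurations with this offset and tilt. This minimizer is non-degenerate and depends analytically on $(t,m)$. Let $g(t,m)$ be the minimal value. It has no constant or linear term, and its quadratic part tends to $\frac12(t^2+\|m\|^2)$ as $\eta\to0$. We put
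$$
G=g-\tfrac14(m_2^2+\dots+m_{n-1}^2),\qquad Q=2d\,(F-G)=\E_0-\E_0(a)-2d\,G .
$$
This function $Q$ has the stated properties. We fix $\eta$ so small that the quadratic part of $G$ is close to $q_0$, and represent this part as in \eqref{eq:beta}. By Lemma~\ref{lem:radon}, it remains to find an admissible $B_1$, supported in $\{|y|\le1,\|z\|\le R\}$, with $\Rad B_1=G$ near the origin and $\partial_y^2B_1\ge-\eta/2$. Then $\rho_1=\rho_0+\partial_y^2B_1$ is the desired density.

For $r\ge3$, let $G_r$ be the homogeneous part of $G$ of degree $r$. The equation
$$
\int(t+m\cdot z)^rP_r(z)\beta(z)\,dz=G_r(t,m)
$$
prescribes the moments of $P_r\beta$ up to order $r$, so it has a unique solution $P_r$ among the polynomials of degree at most $r$. These moments are bounded by $C^r$ because $G$ is analytic. Let $|P_r|$ be the sum of the absolute values of the coefficients of $P_r$. Expanding in Legendre polynomials on a cube where $\beta$ is bounded below gives $|P_r|\le C^r\|P_r\|_{L^2(\beta)}$. The bound on the moments gives $\|P_r\|_{L^2(\beta)}^2\le C^r|P_r|$. Hence $|P_r|\le C^{3r}$, and
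$$
P(y,z)=\sum_{r\ge3}y^rP_r(z)
$$
is analytic for $\|z\|<2R$ and small $|y|$.

For small $\epsilon>0$, define $\omega$ by $\omega''(y)=2\chi(y/\epsilon)$ and $\omega(0)=\omega'(0)=0$, and set
$$
B_1(y,z)=\beta(z)\bigl(\chi(y)\omega(y)+\chi(y/\epsilon)P(y,z)\bigr).
$$
This function is admissible. It equals $\beta(z)(y^2+P(y,z))$ for $|y|\le\epsilon/2$, so $\Rad B_1=G$ near the origin. Since $\omega$ and $\omega'$ are $O(\epsilon)$ on $[-1,1]$ and $P$ vanishes to third order at $y=0$, we have
$$
\partial_y^2B_1=\beta\chi\omega''+O(\epsilon)\ge-C\epsilon .
$$
A sufficiently small $\epsilon$ completes the proof.
\end{proof}

\subsection{The motion of the separating hyperplane}

We now add a small slope that drives the offset to zero. The slope is interrupted by gates, the $j$-th of which lies in the interval
$$
J_j=\{t:4.5\le10^jt\le6.5\}
$$
and stays closed as long as $(-1)^jm_1\le\delta$.

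\begin{lemma}\label{lem:gates}
Let $0<\delta\le1/10$ and $j_0\ge3$. There are numbers $\epsilon_j>0$ and a smooth function $B_2$, supported in $\{|y|\le1,\|z\|\le1\}$, with $\partial_y^2B_2\in C^M(\Omega)$ and $|\partial_y^2B_2|\le\eta/4$, such that $W=\Rad B_2$ has the following properties for $\|m\|\le6\delta$ and $|t|\le10^{1-j_0}$. It is non-negative and vanishes for $t\le0$. Its derivatives of orders $0$, $1$ and $2$ are bounded by $|t|^3$. If $j\ge j_0$ and $\tau=10^jt\in[1,10]$, then with an absolute constant $C$:
\begin{enumerate}
\item[(i)] If $\tau\notin[4.9,6.1]$ or $(-1)^jm_1\ge3\delta$, then $\partial_tW\ge\epsilon_{j+1}$ and $W+\|\nabla_mW\|\le C\delta^{-1}t\,\partial_tW$.
\item[(ii)] If $t\in J_j$, then $|\partial_tW|\le C\epsilon_j$, $\;W+\delta\|\nabla_mW\|\le C\epsilon_j10^{-j}$, and
$$(-1)^j\partial_{m_1}W\le-\frac{\epsilon_j10^{-j}}{50\delta}.$$
\item[(iii)] If $\tau\in[5.1,5.9]$ and $(-1)^jm_1\le\delta$, then $\partial_tW\le-\epsilon_j/25$.
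\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma$ be the piecewise linear function that vanishes outside $[4,9]$ and takes the values $0,2,1,0$ at $4,5,6,9$. Let $\Gamma$ be its antiderivative with $\Gamma(0)=0$, and put
$$
w(\tau,s)=(\tau-2)_++\theta(s)\gamma(\tau),\qquad\theta(s)=\frac{11}{10}-\frac s{20\delta}.
$$
Let $(Y,Z)$ be a random vector with density $\kappa_n$. The function
$$
B_0(y,z)=\mathbb E\bigl[w(y+Y,0)\bigr]\kappa_{n-1}(z)+\frac1{20\delta}\,\mathbb E\bigl[\Gamma(y+Y)\bigr]\,\partial_{z_1}\kappa_{n-1}(z)
$$
is admissible, because the expectations are convolutions with $\kappa$. Integration by parts in $z_1$ gives
$$
W_0(\tau,m):=\Rad B_0(\tau,m)=\mathbb E\bigl[w(\tau+Y+m\cdot Z,m_1)\bigr].
$$
For $\|m\|\le6\delta$, we have $|Y+m\cdot Z|\le1/10$, $\|Z\|\le1/20$ and $0.8\le\theta(m_1)\le1.4$. In particular, $W_0$ is non-negative, vanishes for $\tau\le1$, and equals $\tau-2$ for $\tau\ge10$. Omitting the arguments, its derivatives are
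$$
\partial_\tau W_0=\mathbb E[\partial_\tau w],\qquad\nabla_mW_0=\mathbb E[Z\,\partial_\tau w]-\frac{\mathbb E[\gamma]}{20\delta}\,e_1 .
$$
Here $\partial_\tau w$ equals $0$ for $\tau<2$, equals $1$ on $(2,4)$, equals $1-\theta$ on $(5,6)$, and lies in $[1/2,4]$ on the remaining intervals. We draw the following conclusions for $1\le\tau\le10$.

We always have $W_0+\delta\|\nabla_mW_0\|\le C$ and $|\partial_\tau W_0|\le4$. If $\tau\le3$, then $W_0+\|\nabla_mW_0\|\le2\,\partial_\tau W_0$. If $\tau\ge3$ and either $\tau\notin[4.9,6.1]$ or $m_1\ge3\delta$, then $\partial_\tau W_0\ge1/20$. If $\tau\in[4.5,6.5]$, then $\mathbb E[\gamma]\ge0.8$, so $\partial_{m_1}W_0\le\frac15-\frac1{25\delta}\le-\frac1{50\delta}$. If $\tau\in[5.1,5.9]$ and $m_1\le\delta$, then $\partial_\tau W_0=1-\theta\le-1/20$.

Now define
$$
B_2(y,z)=\chi(y)\sum_{j\ge j_0}\epsilon_j10^{j(n-2)}B_0\bigl(10^jy,(-10)^jz\bigr).
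$$
Each term is admissible and compactly supported. If the $\epsilon_j$ are small enough, then the series and its second derivative in $y$ converge in the norm $\sup_\alpha\|\partial^\alpha f\|_\infty/M_{|\alpha|}$, with sums of norm at most $\eta/4$. For $\tau=10^jt\in[1,10]$, the terms with index less than $j$ do not contribute to $W$, and
$$
W(t,m)=\epsilon_j10^{-j}W_0\bigl(\tau,(-1)^jm\bigr)+\sum_{i>j}\epsilon_i\,(t-2\cdot10^{-i}).
$$
We require in addition that $\sum_{i>j}\epsilon_i\le\epsilon_j/100$, and that $\epsilon_j$ is small enough for the bound $t^3$ to hold in this range. Then (i)--(iii) follow from the estimates for $W_0$.
\end{proof}

From here on, the density is $\rho=\rho_1-\partial_y^2B_2$. It belongs to $C^M(\Omega)$ and is at least $\eta/4$. By Lemma~\ref{lem:radon}, its error near $a$ is
$$
\E=\text{const}+Q+V,\qquad V=2d\,W(t,m).
$$

We next show that the algorithm follows the gradient of $V$ on $\Sigma$. At $u\in\Sigma$, we use the inner product $2\sum_i\bar p_i(u)\,w_i\cdot w_i'$ on $\R^{nk}$, where the $\bar p_i$ are the masses for $\rho_1$. It makes $\Sigma$ a Riemannian surface. Let $\pi$ be the smooth projection of a small neighborhood of $a$ onto $\Sigma$ along the corresponding normal spaces. The quantities $\|c-\pi(c)\|$, $\sqrt{Q(c)}$ and $\|\nabla Q(c)\|$ are comparable.

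Near $a$, let $\sigma$ be the function on $\Sigma$ that is constant along the gradient lines of $t$ and equals $m_1$ where $t=0$. Then $(t,\sigma)$ are orthogonal coordinates, with $m_1=\sigma+O(t)$ and $\partial m_1/\partial\sigma=1+O(t)$. None of these objects depends on $\delta$ or $j_0$.

For a configuration $c$, we now let $t$, $\sigma$ and $m_1$ refer to the point $u=\pi(c)$, and we let $N$ be the value of $W+\|\nabla W\|$ at $u$. A prime marks the same quantities for $c'=T(c)$.

\begin{lemma}\label{lem:step}
There is $K\ge1$ such that the following holds if $\delta$ is small and $j_0$ is large in terms of $\delta$. Suppose
\begin{equation}\label{eq:region}
0<t<9\cdot10^{-j_0},\qquad|\sigma|<5\delta,\qquad Q(c)<KN^2 ,
\end{equation}
and let $\tau=10^jt\in[1,10]$. Then $Q(c')<KN'^2$ and $|t'-t|+|\sigma'-\sigma|\le t^2\le10^{-j-1}$. Moreover:
\begin{enumerate}
\item[(A)] If $\tau\notin[4.9,6.1]$ or $(-1)^jm_1\ge3\delta$, then $t-t'\ge\epsilon_{j+1}/C$ and $|\sigma'-\sigma|\le t-t'$.
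\item[(B)] If $t\in J_j$, then $(-1)^j(\sigma'-\sigma)\ge\epsilon_j10^{-j}/C$.
\item[(C)] If $\tau\in[5.1,5.9]$ and $(-1)^jm_1\le\delta$, then $t'>t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\delta$ or $j_0$, and at first they do not depend on $K$. By Lemma~\ref{lem:gates}, $N\le Ct^3$, and $W+\|\nabla W\|$ has Lipschitz constant at most $Ct^3$ within distance $t^2$ of $u$. Hence this function equals $N(1+O(\sqrt K\,t^3))$ within distance $O(\sqrt KN)$ of $u$, and for large $j_0$ we have $\|\nabla V\|\le CN$ there. This applies to $c$. The masses are bounded above and below, so \eqref{eq:descent} gives $\|c'-c\|\le C\sqrt KN$, and the same estimates apply to the segment from $c$ to $c'$ and to $u'$.

Let $p>0$ be a lower bound for the masses. By \eqref{eq:descent},
$$
Q(c')\le Q(c)+CN\|c'-c\|-p\|c'-c\|^2\le Q(c)-\tfrac p2\|c'-c\|^2+CN^2
$$
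and
$$
Q(c)\le C\|\nabla Q(c)\|^2\le C\|c'-c\|^2+CN^2 .
$$
Thus $Q(c')\le(1-\alpha)Q(c)+C_1N^2$ with constants $\alpha\in(0,1)$ and $C_1\ge1$. We fix $K=2C_1/\alpha$. Then $Q(c')\le(1-\alpha/2)KN^2<KN'^2$ if $j_0$ is large. The bound on the step follows from $\|c'-c\|\le Ct^3$.

Let $\Lambda$ be the block diagonal matrix with entries $1/(2\bar p_i(u))$, and let $H$ be the Hessian of $Q$ at $u$. By Lemma~\ref{lem:radon}, the masses at $c$ are $\bar p_i(u)+O(N)$. Therefore \eqref{eq:descent} gives
$$
c'-c=-\Lambda H(c-u)-\Lambda\nabla V(u)+O(t^3N).
$$
The matrix $H$ annihilates the tangent space of $\Sigma$, so the first term on the right is normal to $\Sigma$ in our inner product. The differential of $\pi$ at $u$ is the orthogonal projection onto the tangent space. It removes the first term and maps $\Lambda\nabla V(u)$ to the Riemannian gradient of $v=V|_\Sigma$. In the orthogonal coordinates $(t,\sigma)$, we obtain
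$$
t'-t=-g_1\,\partial_tv+O(t^3N),\qquad\sigma'-\sigma=-g_2\,\partial_\sigma v+O(t^3N),
$$
where $g_1$ and $g_2$ lie between two positive constants. By the chain rule,
$$
\partial_tv=2d\,\partial_tW+O(W+\|\nabla_mW\|),\qquad\partial_\sigma v=2d\,\frac{\partial m_1}{\partial\sigma}\,\partial_{m_1}W+O(W).
$$

In case (A), part (i) of Lemma~\ref{lem:gates} gives $N\le C\partial_tW$, then $t-t'\ge\partial_tW/C$ and $|\sigma'-\sigma|\le C\delta^{-1}t\,\partial_tW$, provided $j_0$ is large. This proves (A). In case (B), part (ii) gives $(-1)^j\partial_\sigma v\le-\epsilon_j10^{-j}$ for small $\delta$, while $t^3N\le C\epsilon_j10^{-3j}$. In case (C), parts (ii) and (iii) give $\partial_tv\le-\epsilon_j/C$, with the same bound on the remainder.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
We fix $\delta$ and $j_0$ as in Lemma~\ref{lem:step}, with $10^{1-j_0}<\delta/2$. Consider the initial values with
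$$
7<10^{j_0}t<8,\qquad|\sigma|<\delta,\qquad Q(c)<KN^2 .
$$
They form an open set, which is non-empty because $N>0$ for $t>0$.

We claim that \eqref{eq:region} holds for all iterates. Suppose it holds up to some time. Lemma~\ref{lem:step} preserves the condition on $Q$ and the positivity of $t$. By (A), the offset can only increase in a step that starts with $\tau\in[4.9,6.1]$, and such a step ends with $\tau\le6.2$. Thus $t$ never exceeds its initial value, and it can leave an interval $J_j$ only at the lower end.

To bound $\sigma$, consider a maximal run of consecutive steps that start with $\sigma\ge4\delta$, and hence with $m_1\ge3\delta$. A step that starts in some $J_j$ with odd $j$ decreases $\sigma$, by (B). Every other step satisfies (A), so it increases $\sigma$ by at most $t-t'$. The intervals $(t',t)$ belonging to these other steps are disjoint, because each $J_j$ can only be left at its lower end. The total increase of $\sigma$ during the run is therefore less than $\delta/2$. The run begins below $4\delta+\delta/2$, so $\sigma$ stays below $5\delta$. Exchanging odd and even $j$ shows $\sigma>-5\delta$. This proves the claim.

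By Lemma~\ref{lem:nondeg}, the steps tend to zero. By (A) and (B), they are bounded below as long as $t$ is bounded below. Hence $t\to0$, and $c^\ell-\pi(c^\ell)\to0$ as well. The steps are too short to jump over the set $5.1\le10^jt\le5.9$. For every $j\ge j_0$, some step therefore starts in this set and decreases $t$. By (C), at that time
$$
(-1)^jm_1>\delta .
$$
So $m_1$ is infinitely often above $\delta$ and infinitely often below $-\delta$, and the iterates do not converge.

Since the steps tend to zero, every point of the arc in $\Sigma$ given by $t=0$ and $|m_1|\le\delta$ is an accumulation point. These points are local minimizers, because the non-negative function $Q+V$ vanishes there. Finally, each point $x=(y,z)$ with $\|x\|<1$ and $|y|<\delta z_1$ lies infinitely often in the interior of $S_1$ and infinitely often in the interior of $S_2$.
\end{proof}

\subsection{Homogeneous bodies and measures on the sphere}

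For a ball or a sphere and $k=2$, rotational symmetry already provides a manifold of minimizers. If $n\ge3$, then it has room for a spiral of the kind used in \cite{PdM,AMA}.

Let $\Sph$ be the unit sphere in $\R^n$. For $u\in\Sph$, write $r^2=u_3^2+\dots+u_n^2$, $s=r^{-2}$ and $u_1+iu_2=\sqrt{1-r^2}\,e^{i\theta}$. In this subsection, we let
$$
W(u)=e^{-s}\Bigl(2+\operatorname{Re}\bigl[(u_1+iu_2)^2e^{-4is}\bigr]\Bigr)=e^{-s}\bigl(2+(1-s^{-1})\cos\psi\bigr),\qquad\psi=2\theta-4s ,
$$
with $W=0$ on the circle $\{r=0\}$.

\begin{lemma}\label{lem:spiral}
The function $W$ is smooth and even, and it is positive for $r>0$. Its critical set is $\{r=0\}\cup\{r=1\}$. On $\{r=1\}$, it equals $2/e$, and its Hessian is negative semidefinite and non-zero.
\end{lemma}

\begin{proof}
The first assertions are clear from the formula. If $0<r<1$ and $\partial_\theta W=0$, then $\cos\psi=\pm1$ and $e^s\partial_sW=-2\mp(1-s^{-1}-s^{-2})<0$. With $b^2=u_1^2+u_2^2$, we have $eW=2-b^2(2-\cos(2\theta-4))+O(b^4)$ near $\{r=1\}$.
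\end{proof}

The cosine transform $\mathcal Cf(u)=\int_\Sph|u\cdot x|f(x)\,dx$ is a bijection on the even smooth functions on $\Sph$. Indeed, its eigenvalues on the spherical harmonics of even degree are non-zero and decay like a power of the degree \cite[Section 3.4]{Groemer}. Choose an even smooth $f$ with $\mathcal Cf=W\cdot\mathcal C1$. For small $\epsilon>0$, let $\rho$ be either the uniform probability measure on the body with radial function $(1-\epsilon f)^{1/(n+1)}$, or the probability measure on $\Sph$ with density proportional to $1-\epsilon f$. The body is strictly convex because it is $C^2$-close to the ball. In both cases, there is a constant $h_0>0$ such that
\begin{equation}\label{eq:h}
h(u):=\int|u\cdot x|\,d\rho(x)=h_0\bigl(1-\epsilon W(u)\bigr),\qquad u\in\Sph .
\end{equation}

We describe a partition by the pair $(u,t)$ with $S_2=\{x\cdot u\ge t\}$. If $c_1$ and $c_2$ are the means of its two parts, then the next partition is
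$$
\Phi(u,t)=(u',t'),\qquad u'=\frac{c_2-c_1}{\|c_2-c_1\|},\qquad t'=u'\cdot\frac{c_1+c_2}2 .
$$
The origin lies between $c_1$ and $c_2$, so $|t'|\le2/3$ if $\epsilon$ is small.

\begin{lemma}\label{lem:nonsing}
On the set of hyperplanes with positive mass on both sides, $\Phi$ is a local diffeomorphism.
\end{lemma}

\begin{proof}
A non-zero infinitesimal motion of a hyperplane $H$ has a normal velocity $\phi$, which is a non-zero affine function on $H$. It changes the mass and the first moment of $S_1$ at the rates $A=\int\phi\,d\nu$ and $X=\int x\phi\,d\nu$, where $\nu$ is a positive measure whose support affinely spans $H$. Since $\int\phi^2d\nu>0$, we have $(A,X)\ne0$. The means move with the velocities
$$
\dot c_1=(X-Ac_1)/p_1,\qquad\dot c_2=(Ac_2-X)/p_2 .
$$
If $A=0$, then $X$ is parallel to $H$, whereas $c_2-c_1$ is not, so $u'$ changes to first order. If $A\ne0$ and $u'$ is stationary, then the point $X/A\in H$ lies on the line through $c_1$ and $c_2$, and hence between them. In that case $\dot c_1$ and $\dot c_2$ are positive multiples of $Au'$, so $t'$ changes to first order.
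\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:body}]
The map from a pair of centers to its separating hyperplane is a submersion. By Lemma~\ref{lem:nonsing} and Fubini's theorem, it is enough to consider $(u^\ell,t^\ell)=\Phi^\ell(u^0,t^0)$ for each fixed $|t^0|\le2/3$ and almost every $u^0$.

We first reduce the iteration to the sphere. For $|t|\le2/3$, the map $\Phi$ is smooth in $(\epsilon,u,t)$. If $\epsilon=0$, then $u'=u$ and
$$
t'=\tfrac12\bigl(\mathbb E[\xi\mid\xi<t]+\mathbb E[\xi\mid\xi>t]\bigr),
$$
where $\xi$ has a density proportional to $(1-x^2)^{(n-1)/2}$ or to $(1-x^2)^{(n-3)/2}$ on $[-1,1]$. These densities are log-concave, so the hazard rate is non-decreasing, and it is unbounded near $1$. The derivative of $\mathbb E[\xi\mid\xi>t]$ is the hazard rate at $t$ times $\mathbb E[\xi-t\mid\xi>t]$, so it lies in $(0,1)$. By symmetry, the same is true of $\partial_tt'$. For every $\epsilon$, central symmetry shows that $t'$ is odd in $t$. Hence there is $\lambda_0<1$ such that, for all small $\epsilon$,
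$$
|\partial_tt'|\le\lambda_0,\qquad\|\nabla_ut'\|\le C\epsilon|t|,\qquad u'=u+O(\epsilon)\ \text{ in }C^2 .
$$
Let $\lambda=(1+\lambda_0)/2$. If $\epsilon$ is small, then these bounds show that $\Phi$ maps a graph $t=g(u)$ with $|g|\le2/3$ and $\|g\|_{C^1}\le1$ to another such graph, and reduces the $C^1$-norm at least by the factor $\lambda$. Starting with $g\equiv t^0$, we obtain
\begin{equation}\label{eq:reduced}
u^{\ell+1}=\Theta_\ell(u^\ell),\qquad\Theta_\ell=\Theta+O(\lambda^\ell)\ \text{ in }C^1,
\end{equation}
where the $\Theta_\ell$ are diffeomorphisms of $\Sph$ with Jacobian at least $1-C\epsilon$, and $\Theta$ is given by $\Phi(u,0)=(\Theta(u),0)$. For $t=0$, the means are $\pm\int x\operatorname{sign}(u\cdot x)\,d\rho=\pm(h(u)u+\nabla h(u))$, where $\nabla$ is the gradient on $\Sph$. By \eqref{eq:h}, $\Theta(u)$ is the unit vector in the direction of
$$
u-\frac{\epsilon\nabla W(u)}{1-\epsilon W(u)} .
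$$
It follows that $W(u^{\ell+1})\le W(u^\ell)-\frac\epsilon2\|\nabla W(u^\ell)\|^2+C\lambda^\ell$. Thus $W(u^\ell)$ converges and $\nabla W(u^\ell)\to0$. By Lemma~\ref{lem:spiral}, the numbers $r_\ell=r(u^\ell)$ tend to $0$ or to $1$.

Next, we discard two null sets of initial directions. By Lemma~\ref{lem:spiral} and \eqref{eq:reduced}, for large $\ell$ the Jacobian of $\Theta_\ell$ exceeds a constant greater than one in a neighborhood of $\{r=1\}$. The $\Theta_\ell$ are injective and $\Sph$ has finite measure, so the orbits that stay in this neighborhood from some time on start in a null set. Furthermore, since $n\ge3$, the set of $u^0$ with $r_\ell\le\lambda^{\ell/4}$ has measure at most $C(1-C\epsilon)^{-\ell}\lambda^{\ell/4}$. This is summable for small $\epsilon$. By the Borel--Cantelli lemma, for almost every $u^0$,
$$
r_\ell\to0\qquad\text{and}\qquad r_\ell>\lambda^{\ell/4}\ \text{ for all large }\ell .
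$$

We fix such an orbit and lift the angles $\theta_\ell$ to $\R$ so that $\theta_{\ell+1}-\theta_\ell\to0$. As $s\to\infty$, we have
$$
\|\nabla s\|^2=4s^3(1+o(1)),\qquad\partial_sW=e^{-s}\bigl(4\sin\psi-\cos\psi-2+o(1)\bigr),\qquad\partial_\theta W=O(e^{-s}),
$$
while $\nabla\theta$ is bounded and orthogonal to $\nabla s$. The first and second derivatives of $\psi$ are $O(s^{3/2})$ and $O(s^2)$, and the steps are $o(r_\ell)$. Taylor's formula and \eqref{eq:reduced} now give
$$
\psi_{\ell+1}-\psi_\ell=16\,\epsilon\,s_\ell^3e^{-s_\ell}\bigl(4\sin\psi_\ell-\cos\psi_\ell-2+o(1)\bigr)+e_\ell,
$$
with $|e_\ell|\le Cr_\ell^{-3}\lambda^\ell\le C\lambda^{\ell/4}$. The increments of $\tilde\psi_\ell=\psi_\ell+\sum_{i\ge\ell}e_i$ tend to zero. For large $\ell$, they are positive when $\tilde\psi_\ell$ is in a fixed neighborhood of $\pi/2+2\pi\mathbb Z$, and negative when it is in a fixed neighborhood of $-\pi/2+2\pi\mathbb Z$. The sequence can then cross neither the first set downward nor the second set upward, so it is bounded. Consequently,
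$$
\theta_\ell=2s_\ell+\psi_\ell/2\to\infty .
$$
Since $\theta_{\ell+1}-\theta_\ell\to0$, the directions $u^\ell$ accumulate at every point $u$ of the circle $\{r=0\}$, and the centers accumulate at all the pairs $(-h_0u,h_0u)$.

It remains to see that these pairs are global minimizers. A minimizer exists and is a fixed point of $T$ \cite{GL}. Its hyperplane has $t=0$, because $|t'|\le\lambda_0|t|$, and its direction $u$ is a critical point of $W$. The error of such a fixed point is $\int\|x\|^2d\rho-h(u)^2$. By \eqref{eq:h}, it is smallest exactly when $r=0$.
\end{proof}

\end{document}
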